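# The Price of a Mask: In High Dimension, Deciding What to Freeze Can Cost Nearly as Many Bits as Federated Training

Claude

*Autonomous unpublished manuscript*

## Abstract

To save communication safely by freezing layers, a federated server must find out which layers it can do without. We determine the worst-case cost of this decision, up to polylogarithmic factors, for smooth strongly convex objectives with $d$ parameters and condition number $\kappa$. We assume $C\log^4 d\le\kappa\le d$ and a polylogarithmic number of clients, at least of order $\log^2 d$. The cost is $\widetilde\Theta(d\sqrt\kappa)$ bits, which is enough to train the whole model. The lower bound holds for **every randomized interactive protocol**. It already holds for least squares and a single candidate parameter, whose freezing either costs nothing or forfeits 90% of the achievable improvement. We also show that estimating the achievable improvement within a factor $\alpha\ge2$ costs $\widetilde\Theta(d\sqrt{\kappa/\alpha})$ bits when $\kappa/\alpha$ lies in the same range. A short accelerated warm-up is therefore a near-optimal saturation test. Both lower bounds follow from a **lifting theorem** that turns protocols on a product of rotations into algorithms making matrix–vector queries.

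## 1 Introduction

Federated fine-tuning repeatedly exchanges updates to parameters that hardly change. GMFL (Anonymous, n.d.) exploits this observation. After a warm-up, its server ranks layers by the size of their aggregated updates and freezes the smallest. Its convergence theorem assumes that the mask retains a fixed share of the gradient energy, and its estimate of the effect on the loss covers one step to first order.

The quantity that ultimately matters is the loss forfeited by the end of training. Update magnitude is one predictor of it. A server could also use curvature sketches, local training, or an interactive procedure unrelated to gradient descent. Since the desired answer is one bit, some such procedure might be far cheaper than training.

We show that, in the worst case, none is. The following statements suppress polylogarithmic factors and take the number of clients to be polylogarithmic in $d$ and at least of order $\log^2 d$.

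- **Deciding is as expensive as training.** For $C\log^4d\le\kappa\le d$, deciding whether one parameter can be frozen takes $d\sqrt\kappa$ bits.
- **Warm-up is an optimal saturation test.** Update magnitude determines the remaining improvement within a factor $\kappa$. Reaching a factor $\alpha\ge2$ takes $d\sqrt{\kappa/\alpha}$ bits when $C\log^4d\le\kappa/\alpha\le d$, and a regularized warm-up attains this.
- **Bits can be converted into queries.** Suppose the clients hold random rotations of $\mathbb R^m$ whose product is prescribed on $K$ vectors, with $m\ge320K^2$. A protocol with $o(mK)$ bits can then be simulated, up to small error, with fewer than $K$ matrix–vector queries to the product.

## 2 Related Work

### 2.1 Layer Freezing

AutoFreeze (Liu et al., 2021) and GMFL select layers from observed training signals. Xu et al. (2026) relate the cost of freezing a layer to how well other layers compensate for it. AAFT (2026) bounds the freezing error under drift and alignment assumptions.

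These works analyze particular rules or sufficient conditions. Our lower bounds apply to all rules.

### 2.2 Lower Bounds on Communication

Tsitsiklis and Luo (1987) and Korhonen and Alistarh (2021) prove bit lower bounds for outputting a minimizer. Their bounds are nearly linear in $d$ and have no polynomial dependence on $\kappa$. Vempala et al. (2020) and Ghadiri et al. (2024) give lower bounds for linear algebra in terms of dimension and input precision. Arjevani and Shamir (2015) prove a $\sqrt\kappa$ lower bound on rounds for a structured class of algorithms. Braverman et al. (2020) prove gradient-query lower bounds using the smallest eigenvalue of a Wishart matrix. Our hard matrix is an orthogonal analogue of theirs.

Geometric decision problems have been studied by Klartag and Regev (2011), Arunachalam et al. (2023) and Wang (2026), whose bounds are sublinear in the dimension. Gowers and Viola (2019) study mixing of group products in communication problems. Lifting originates with Raz and McKenzie (1999), and Chattopadhyay et al. (2018) lift with a matrix–vector gadget over $\mathbb F_2$. We borrow the strategy of Göös et al. (2017): restore density by revealing information, and charge each revelation to an entropy potential.

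Our lifting theorem handles randomized protocols and real queries in arbitrary directions. We know of no earlier published bound of order $d\sqrt\kappa$ for a one-bit problem in this regime.

## 3 Motivation and Challenge

**Motivation.** If $F$ is $1$-smooth and $1/\kappa$-strongly convex, then

$$\tfrac12\|\nabla F(0)\|^2\le F(0)-\min F\le\tfrac\kappa2\|\nabla F(0)\|^2. \tag{1}$$

A linear sketch estimates this gradient norm within a constant factor from $O(1)$ numbers per client (Alon et al., 1999). Magnitude is thus a nearly free test with uncertainty $\kappa$. Training removes the uncertainty in about $\sqrt\kappa$ rounds. We ask what is possible between these extremes.

**Challenge.** A lower bound faces three obstacles.

1) The output is one bit, so counting possible minimizers gives nothing.

2) Both answers have short certificates. The two relevant minimizers, with the clients' gradients and losses there, take $\widetilde O(d)$ bits per client. A proof must show that these certificates are hard to find.

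3) Messages may be arbitrary functions of the data, so gradient-oracle lower bounds do not apply directly.

## 4 Proposed Method

### 4.1 Problem Formulation

Client $i\in\{1,\dots,N\}$ holds a convex function $F_i:\mathbb R^d\to\mathbb R$, which includes its aggregation weight. The current model is the origin. We assume that $F=\sum_iF_i$ is $1$-smooth and $1/\kappa$-strongly convex. To fix the numerical scale, we assume $\|\nabla F(0)\|\ge1$ and $\|\nabla F_i(0)\|\le d$.

For a public set $J$ of parameters, define the **gain** and the **price of freezing** by

$$G=F(0)-\min F,\qquad \Delta_J=\min_{x_J=0}F(x)-\min F .$$

We consider two tasks.

- The **freezing problem** is to distinguish $\Delta_J\le0.1G$ from $\Delta_J\ge0.9G$.
- The **$\alpha$-saturation problem** is to output a number in $[G/\alpha,G]$.

A protocol may use public randomness, unlimited computation and any number of rounds. Its message rules are Borel functions, and it must succeed with probability at least $2/3$ on every valid input. Its cost is the worst-case total number of bits sent by clients. The lower bounds hold even if every message is broadcast for free.

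### 4.2 The Design of the Warm-up Test

**Regularized Warm-up.** Given $\lambda\in[0,1]$, the server runs Nesterov's method on $F(x)+\frac\lambda2\|x\|^2$ for $O((\lambda+1/\kappa)^{-1/2})$ rounds. Clients upload gradients rounded to $O(\log(Nd\kappa))$ bits per coordinate. At the end, they report their changes in loss.

**Decision.** For saturation, the server takes $\lambda=(\alpha/2-1)/\kappa$ and reports a fixed multiple of the decrease in the regularized objective. For freezing, it takes $\lambda=0$ and compares the decreases obtained with and without the mask.

This procedure uses standard tools and is analyzed in Appendix A. Our contribution is its optimality.

## 5 Theoretical Analysis

Put $N_0=4(\lceil\log_2d\rceil+1)^2$. Throughout, $c$ and $C$ denote positive absolute constants, and $d\ge2$.

**Theorem 1 (Cost of a Freezing Decision)** *Let $N\ge N_0$ and $C\log^4d\le\kappa\le d$. Every protocol for the freezing problem costs at least*

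$$c\,\frac{d\sqrt\kappa}{\log^4d}$$

*bits. This holds even if all losses are least-squares losses, $|J|=1$, $\nabla_JF(0)=0$, and either $\Delta_J=0$ or $\Delta_J\ge0.9G$. The warm-up test solves the general problem with $O(Nd\sqrt\kappa\log(Nd\kappa))$ bits.*

The lower bound is proved in Appendix B.

**Theorem 2 (Cost of a Saturation Test)** *Let $N\ge N_0$, $\alpha\ge2$ and $C\log^4d\le\kappa/\alpha\le d$. Every protocol for the $\alpha$-saturation problem costs at least*

$$c\,\frac{d\sqrt{\kappa/\alpha}}{\log^4d}$$

*bits, even for least squares. The warm-up test solves the general problem with $O(Nd\sqrt{\kappa/\alpha}\log(Nd\kappa))$ bits.*

The lower bound is proved in Appendix C.

In this range, with polylogarithmically many clients, a budget of $T$ full rounds improves the factor $\kappa$ in (1) to $\kappa/T^2$, up to logarithms. No other use of those bits does better.

Both results rest on the next theorem. A *$j$-frame* is a matrix with $j$ orthonormal columns. "Uniform" always refers to the invariant probability measure.

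**Theorem 3 (Lifting)** *Let $K\ge1$, $m\ge320K^2$ and $\ell\ge\log_2m$ be integers, and let $N=4(\ell+1)^2$. Suppose client $s$ holds $U_s\in SO(m)$. For every $b$-bit protocol there is a randomized algorithm that makes fewer than $K$ queries $v\mapsto Wv$ or $v\mapsto W^\top v$ and has the following property.*

*Fix any $K$-frames $E,E'$. Draw $W\in SO(m)$ uniformly subject to $WE=E'$, and draw the inputs uniformly subject to $U_N\cdots U_1=W$. Then the law of the algorithm's output and the law of the transcript are within total variation distance*

$$\frac{2K}{m}+\frac{32(b+1)}{mK}.$$

The proof is in Appendix D.

The exchange rate of $m$ bits per query is optimal up to logarithms. The clients can answer one query to inverse-polynomial accuracy by passing a vector along the chain.

## 6 Conclusion

In the regime studied, a freezing decision that is reliable on all least-squares problems needs nearly as much communication as training. Coarser information is cheaper, and a warm-up obtains it at nearly the best possible rate. Guarantees for cheap masking rules must therefore use structure beyond smoothness and strong convexity.

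## 7 Limitation

The results concern worst-case instances and do not contradict the empirical success of magnitude-based freezing. The lower bounds use $\Theta(\log^2d)$ clients. They do not settle the two-client case or the optimal dependence on a large $N$. They give nothing when $\kappa/\alpha$ is below order $\log^4d$. When $\kappa/\alpha>d$, they give $\widetilde\Omega(d^{3/2})$, which we do not claim is tight.

## References

AAFT. 2026. AAFT: Anatomy-aware federated fine-tuning for communication-efficient VLM adaptation. arXiv:2612.18712.

N. Alon, Y. Matias, and M. Szegedy. 1999. The space complexity of approximating the frequency moments. *JCSS*.

Anonymous. n.d. GMFL: Efficient global masking for federated LLM fine-tuning. ACL submission.

Y. Arjevani and O. Shamir. 2015. Communication complexity of distributed convex learning and optimization. *NeurIPS*.

S. Arunachalam, U. Girish, and N. Lifshitz. 2023. One clean qubit suffices for quantum communication advantage. arXiv:2310.02406.

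F. Barthe, D. Cordero-Erausquin, M. Ledoux, and B. Maurey. 2011. Correlation and Brascamp–Lieb inequalities for Markov semigroups. *IMRN*.

M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth. 2020. The gradient complexity of linear regression. *COLT*.

E. Carlen, E. Lieb, and M. Loss. 2004. A sharp analog of Young's inequality on $S^N$ and related entropy inequalities. *J. Geom. Anal.*

A. Chattopadhyay, M. Koucký, B. Loff, and S. Mukhopadhyay. 2018. Simulation beats richness: New data-structure lower bounds. *STOC*.

M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. Woodruff, and G. Ye. 2024. Improving the bit complexity of communication for distributed convex optimization. *STOC*.

M. Göös, T. Pitassi, and T. Watson. 2017. Query-to-communication lifting for BPP. *FOCS*.

W. T. Gowers and E. Viola. 2019. Interleaved group products. *SIAM J. Comput.*

A. Kitaev, A. Shen, and M. Vyalyi. 2002. *Classical and Quantum Computation*. AMS.

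B. Klartag and O. Regev. 2011. Quantum one-way communication can be exponentially stronger than classical communication. *STOC*.

J. Korhonen and D. Alistarh. 2021. Towards tight communication lower bounds for distributed optimisation. *NeurIPS*.

Y. Liu, S. Agarwal, and S. Venkataraman. 2021. AutoFreeze: Automatically freezing model blocks to accelerate fine-tuning. arXiv:2102.01386.

E. Meckes. 2019. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press.

R. Raz and P. McKenzie. 1999. Separation of the monotone NC hierarchy. *Combinatorica*.

M. Schmidt, N. Le Roux, and F. Bach. 2011. Convergence rates of inexact proximal-gradient methods for convex optimization. *NeurIPS*.

J. Tsitsiklis and Z.-Q. Luo. 1987. Communication complexity of convex optimization. *J. Complexity*.

S. Vempala, R. Wang, and D. Woodruff. 2020. The communication complexity of optimization. *SODA*.

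C. Wang. 2026. Tight bounds on the randomized communication complexity of vector-in-subspace. arXiv:2610.30052.

Y. Xu, Y. Liang, S. Dai, T. Hu, T. N. Chan, and C. Ma. 2026. Understanding and guiding layer placement in parameter-efficient fine-tuning of large language models. arXiv:2602.04019.

## A Analysis of the Warm-up Test

We use Proposition 4 of Schmidt et al. (2011). Suppose $f$ is $L$-smooth and $\mu$-strongly convex, and every gradient has error at most $\xi$ in norm. Then Nesterov's method satisfies

$$\sqrt{f(x_T)-f^*}\le\big(1-\sqrt{\mu/L}\big)^{T/2}\sqrt{2(f(x_0)-f^*)}+T\xi\sqrt{2/\mu}. \tag{2}$$

Apply this to $f=F+\frac\lambda2\|\cdot\|^2$, possibly restricted to $x_J=0$. Take $T=\lceil C(\lambda+1/\kappa)^{-1/2}\rceil$ and $\xi=c/(T\sqrt\kappa)$.

By (2) and strong convexity, all iterates have norm polynomial in $N,d,\kappa$. Each $F_i$ is $1$-smooth, because both it and $F-F_i$ are convex. Hence $O(\log(Nd\kappa))$ bits per coordinate suffice. Writing $G_\lambda=f(0)-f^*$, the final reports give an estimate with

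$$|\widehat G-G_\lambda|\le0.1G_\lambda+0.01.$$

**Freezing.** Since $G\ge1/2$, both $G$ and $G-\Delta_J$ are estimated within $0.12G$. Comparing the second estimate with half of the first decides the problem.

**Saturation.** Let $x^*$ minimize $F$, and put $t=2/\alpha$. Strong convexity gives

$$F(tx^*)\le F(0)-tG-\frac{t(1-t)}{2\kappa}\|x^*\|^2 .$$

For $\lambda=(\alpha/2-1)/\kappa$, the last term cancels the regularizer. Thus $2G/\alpha\le G_\lambda\le G$. Also $G_\lambda\ge1/4$, so the relative error of $\widehat G$ is at most $0.14$. Therefore $\widehat G/1.14\in[G/\alpha,G]$. ∎

## B Proof of Theorem 1

In Appendices B and C, take $N=N_0$ and $m=\lfloor d/N\rfloor$. Any further clients hold the zero function.

### B.1 The Orientation Problem

Let $K\ge3$ be odd, with $320K^2\le m$. Let $E$ consist of the first $K$ coordinate vectors of $\mathbb R^m$.

For $\sigma=\pm1$, draw $O\in O(K)$ uniformly subject to $\det O=\sigma$. Then draw the inputs as in Theorem 3, with $E'=EO$. Call the resulting distribution $P_\sigma$.

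**Lemma 1** *A protocol that outputs $\sigma$ with probability at least $0.6$ under each $P_\sigma$ costs more than $mK/1000$ bits.*

*Proof.* We have $W=O\oplus O_1$, where the blocks are independent uniform orthogonal matrices of determinant $\sigma$. A query to $W$ or $W^\top$ makes at most one query to each block.

Before each of the first $K-1$ queries, both blocks have unexplored dimension at least two. The new component of each block's answer is therefore uniform on a sphere, whatever $\sigma$ is. So the algorithm of Theorem 3 has the same output law for both signs.

If $b\le mK/1000$, its simulation error is below $0.04$. The two transcript laws are then within $0.08$, whereas the assumed success probability requires distance at least $0.2$. ∎

Define $O^-=O$ when $\sigma=-1$. When $\sigma=1$, obtain $O^-$ by negating the first row of $O$. In both cases $O^-$ is uniform with determinant $-1$. Put

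$$M=I-O^-,\qquad p=M^{-1}e_1 .$$

**Lemma 2** *With probability at least $0.9$, the matrix $M$ is invertible and*

$$\|M^{-1}\|\le10K,\qquad \|M^{-\top}e_1\|^2=\|p\|^2\le220K. \tag{3}$$

*In that case $\langle e_1,p\rangle=1/2$. Moreover, $(I-O)p=e_1$ if $\sigma=-1$, and $Op=p$ if $\sigma=1$.*

*Proof.* The eigenvalues of $O^-$ are $-1$ and pairs $e^{\pm i\theta}$. The angles $\theta\in(0,\pi)$ have intensity

$$\frac2\pi\sum_{j=0}^{(K-3)/2}\cos^2\frac{(2j+1)\theta}{2}\le\frac K\pi$$

(Meckes, 2019, Chapter 3). With probability at least $0.95$, all angles exceed $\theta_0=\pi/(20K)$. Since $|1-e^{i\theta}|\ge2\theta/\pi$, this gives the first bound.

By conjugation invariance, the expectation of $\|p\|^2$ times the indicator of this event is at most

$$\frac1K\left(\frac14+\int_{\theta_0}^\infty\frac{\pi^2}{2\theta^2}\frac K\pi\,d\theta\right)\le11K .$$

Markov's inequality gives the second bound, with a further failure probability of $0.05$. The two norms in (3) agree because $M$ is normal.

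Taking norms in $O^-p=p-e_1$ gives $\langle e_1,p\rangle=1/2$. Negating the first coordinate of $p-e_1$ therefore returns $p$, which proves the last claim. ∎

### B.2 Detailed Proof

**The Instance.** We encode the product in a chain of residuals, as in the Feynman–Kitaev construction (Kitaev et al., 2002). The parameters are $y\in\mathbb R^K$, $x_1,\dots,x_{N-1}\in\mathbb R^m$ and $z\in\mathbb R$. The candidate for freezing is $z$. Write

$$x_0=Ey,\qquad x_N=E(y+ze_1),\qquad \rho^2=\sum_{s=1}^N\|x_s-U_sx_{s-1}\|^2,$$

and define

$$F=\frac12\rho^2+\frac w2(y_1-1)^2,\qquad w=\frac1{2000NK}.$$

Client $s$ holds the $s$-th residual, and client 1 also holds the last term. The derivative in $z$ vanishes at the origin.

Let $r=(I-O)y+ze_1$. Since $x_N-Wx_0=Er$, telescoping gives

$$\|r\|\le\sqrt N\rho. \tag{4}$$

Assume (3) from now on.

**The Price of Freezing.** Take $y=2p$ and $x_s=U_s\cdots U_1Ey$. Take $z=0$ if $\sigma=1$, and $z=-2$ otherwise. Lemma 2 shows that $F=0$ at this point. Thus $G=w/2$ for both signs, and $\Delta_J=0$ when $\sigma=1$.

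Now let $\sigma=-1$ and $z=0$. Then $y_1=\langle M^{-\top}e_1,r\rangle$, so (3) and (4) give $y_1^2\le220NK\rho^2$. Consequently,

$$F\ge\frac w2\big(9y_1^2+(y_1-1)^2\big)\ge0.9\,\frac w2 .$$

Hence $\Delta_J\ge0.9G$.

**Bounding the Condition Number.** The Hessian's quadratic form is $\rho^2+wy_1^2$. It is at most a constant times the squared norm of the parameters.

For the reverse bound, note that $My$ and $r$ differ only in their first coordinate. Thus $y=M^{-1}r+\beta p$ for some $\beta$. Taking first coordinates gives $|\beta|\le2|y_1|+2\|p\|\|r\|$, and therefore

$$\|y\|\le450K\sqrt N\rho+30\sqrt K|y_1| .$$

Also $|z|\le\sqrt N\rho+2\|y\|$, and $\|x_s\|\le\|y\|+\sqrt N\rho$. The squared norm of the parameters is thus at most $C(NK)^2(\rho^2+wy_1^2)$. So the condition number is at most $C_1(NK)^2$, for an absolute constant $C_1$ that we take to be at least $640$.

**Choice of Parameters.** Let $K$ be the largest odd integer at most $\sqrt{\kappa/C_1}/N$. The hypotheses on $\kappa$ give $K\ge3$ and $320K^2\le m$.

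There are at most $Nm\le d$ parameters. Rescale $F$ and its argument by public constants to meet the normalization of Section 4.1. For each unused coordinate $x$, add $x^2/2$ to the loss of client 1.

A freezing protocol now determines $\sigma$ with probability at least $0.9\cdot\frac23=0.6$. By Lemma 1, it costs more than $mK/1000\ge cd\sqrt\kappa/N^2$ bits. ∎

## C Proof of Theorem 2

Use the same construction without $z$. Let $x\in\mathbb R^d$ collect all parameters, including unused ones, and define

$$F(x)=\frac{\rho^2}{16}+\frac{\|x\|^2}{2\kappa}-y_1 .$$

Client 1 holds the last two terms, which form a least-squares loss up to an additive constant. Since $\rho^2\le4\|x\|^2$, the assumptions of Section 4.1 hold. Assume (3).

If $\sigma=-1$, then $|y_1|\le\sqrt{220NK}\rho$, as before. Hence $G\le880NK$.

If $\sigma=1$, the point with $y=2p$ and $x_s=U_s\cdots U_1Ey$ has $\rho=0$, $y_1=1$ and $\|x\|^2\le880NK$. Optimizing over its multiples gives $G\ge\kappa/(1760NK)$.

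Let $K$ be the largest odd integer at most $\sqrt{\kappa/\alpha}/(1300N)$. The hypotheses give $K\ge3$ and $320K^2\le m$. The two bounds on $G$ differ by a factor greater than $\alpha$, so an $\alpha$-saturation protocol determines $\sigma$ with probability at least $0.6$. Lemma 1 completes the proof. ∎

## D Proof of Theorem 3

For a random rotation, frame or unit vector $Z$, let $D(Z)$ be its relative entropy from the uniform law, in nats. For a subspace $S$, write $D(U|_S)=D(UX)$, where $X$ is any orthonormal basis of $S$.

### D.1 Entropy Estimates

For a random unit vector $v\in\mathbb R^n$ and a projection $Q$ of rank $r$,

$$\|\mathbb Ev\|^2\le\frac{2D(v)}n,\qquad \mathbb E\|Qv\|^2\le\frac{4D(v)+2r}n. \tag{5}$$

Both follow from the variational formula for relative entropy. Indeed, a uniform $v$ satisfies $\mathbb Ee^{\langle a,v\rangle}\le e^{\|a\|^2/(2n)}$ and $\mathbb Ee^{n\|Qv\|^2/4}\le2^{r/2}$, by comparison with a Gaussian vector.

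Let $\partial_{ab}$ be the derivative on $SO(n)$ along right multiplication by rotations of the $(a,b)$ plane. Let $\mathcal P$ be a set of planes whose rotations generate $SO(n)$, and put

$$\mathcal L=\sum_{\mathcal P}\partial_{ab}^2,\qquad \mathcal I(h)=\int\frac{\sum_{\mathcal P}(\partial_{ab}h)^2}{h}.$$

The operator $\mathcal L$ is symmetric, generates a Markov semigroup, and commutes with left translations. It preserves polynomials of bounded degree, and its kernel consists of the constants. Differentiating entropy along the semigroup gives de Bruijn's identity

$$D(h)=\int_0^\infty\mathcal I(e^{t\mathcal L}h)\,dt \tag{6}$$

for every positive polynomial density $h$.

In the next two lemmas it suffices to treat such densities. For the general case, multiply $U$ or $X$ on the left by an independent rotation with density proportional to $(2n+\operatorname{tr}(\cdot))^k$. This does not increase $D$. Then let $k\to\infty$ and use lower semicontinuity of relative entropy.

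The first lemma is a Brascamp–Lieb inequality in the style of Carlen et al. (2004) and Barthe et al. (2011). We include a proof by their method.

**Lemma 3** *Let $U\in SO(n)$ be random. For any distribution on subspaces $S$ of dimension at most $n-2$, with projections $P_S$,*

$$\mathbb E_SD(U|_S)\le2\|\mathbb EP_S\|\,D(U).$$

*Proof.* Take all planes in (6), so that $\mathcal L$ also commutes with right translations. Let $h$ be the density of $U$. Then $D(U|_S)=D(h_S)$, where $h_S$ averages $h$ over right multiplication by $SO(S^\perp)$.

Identify gradients with antisymmetric matrices. The gradient of $h_S$ lies in the range of the projection $\Pi_S\Xi=\Xi-P_{S^\perp}\Xi P_{S^\perp}$. This projection commutes with conjugation by $SO(S^\perp)$. Cauchy–Schwarz therefore gives

$$\mathcal I(h_S)\le\int\frac{\|\Pi_S\nabla h\|^2}{h}.$$

In Frobenius norm, $\|\Pi_S\Xi\|^2\le2\|\Xi P_S\|^2$. Hence $\mathbb E_S\mathcal I(h_S)\le2\|\mathbb EP_S\|\,\mathcal I(h)$. Apply this along the semigroup and integrate using (6). ∎

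**Lemma 4** *Let $1\le j\le n-2$. Suppose a random $R\in SO(n)$ satisfies $D(R|_S)\le B$ for every subspace of dimension $j+1$. Then every random $j$-frame $X$ independent of $R$ satisfies*

$$D(RX)\le\frac{2B}{n-j}D(X).$$

*Proof.* View the density $h$ of $X$ as a function of the first $j$ columns of a rotation. Take $\mathcal P=\{(a,b):a\le j<b\}$. The corresponding $\mathcal L$ preserves such functions. Moreover,

$$\mathcal I(h)=\mathbb E\|\Gamma\|_F^2,\qquad \Gamma=(I-XX^\top)\nabla\log h(X).$$

The density of $RX$ is $Th(Y)=\mathbb Eh(R^\top Y)$. Differentiating shows that its corresponding score is $\mathbb E[R\Gamma\mid RX]$. By Jensen's inequality,

$$\mathcal I(Th)\le\mathbb E\big\|\mathbb E[R\Gamma\mid X,RX]\big\|_F^2 .$$

Fix $X$, and let $g\perp X$ be a normalized nonzero column of $\Gamma$. For a uniform rotation, the image of $g$ given the image of $X$ is uniform on the unit sphere of an $(n-j)$-dimensional space. The chain rule and (5) thus give

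$$\mathbb E\|\mathbb E[Rg\mid RX]\|^2\le\frac{2D(R|_{\operatorname{span}(X,g)})}{n-j}\le\frac{2B}{n-j}.$$

Summing over columns yields $\mathcal I(Th)\le\frac{2B}{n-j}\mathcal I(h)$. Since $T$ commutes with $\mathcal L$, (6) finishes the proof. ∎

### D.2 Mixing

Let $m-K\le n\le m$. Call a random $U\in SO(n)$ **dense** if

$$D(Uv)\le m/32\quad\text{and}\quad D(U^\top v)\le m/32\qquad\text{for every unit }v .$$

A **kernel** of $U$ on $j$-frames is a function $k$ such that $k(X,\cdot)$ is a density of $UX$ for every $X$, and $k(\cdot,Y)$ is a density of $U^\top Y$ for every $Y$. Kernels compose by integration over a uniform intermediate frame.

Density constrains only single vectors. The next lemma shows that it nevertheless makes whole frames mix.

**Lemma 5** *Let $U_1,\dots,U_{N/2}\in SO(n)$ be independent and dense, with $D(U_s)\le mK/32$. For $1\le j\le K$, the composition of their kernels on $j$-frames is at least $1-2/m$ everywhere.*

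*Proof.* **Spreading a Subspace.** The map $\Sigma\mapsto\mathbb E\,U_s\Sigma U_s^\top$ preserves trace, semidefinite order and the identity. Let $\Sigma\succeq0$. Since $m/32\le n/16$, (5) shows that the largest $\lfloor n/8\rfloor$ eigenvalues of its image sum to at most $\frac12\operatorname{tr}\Sigma$. Every other eigenvalue is at most $8\operatorname{tr}\Sigma/n$. Thus

$$\mathbb E\,U_s\Sigma U_s^\top\preceq\Sigma'+\frac{8\operatorname{tr}\Sigma}nI,\qquad \Sigma'\succeq0,\quad\operatorname{tr}\Sigma'\le\tfrac12\operatorname{tr}\Sigma .$$

Iterate this $\ell$ times and use $2^{-\ell}\le1/n$. For a fixed subspace $S$, the random subspace $S'=U_\ell\cdots U_1S$ then satisfies $\|\mathbb EP_{S'}\|\le17\dim S/n$.

**One Block.** Put $R=U_{\ell+1}\cdots U_1$. If $\dim S\le2K$, convexity of relative entropy and Lemma 3 give

$$D(R|_S)\le\mathbb E_{S'}D(U_{\ell+1}|_{S'})\le2\cdot\frac{34K}n\cdot\frac{mK}{32}\le5K^2 .$$

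By Lemma 4, such a block multiplies the relative entropy of an independent $j$-frame by at most $10K^2/(n-j)\le20K^2/m\le1/16$.

**Many Blocks.** The first $N/4$ rotations form $\ell+1$ blocks. Start from any fixed frame $X$. Its image has relative entropy at most $5K^2\le m$ after one block, and at most $m\,16^{-\ell}\le m^{-3}$ after all of them. By Pinsker's inequality, the density $f$ of the image satisfies $\int(1-f)_+\le1/m$.

Apply the same argument to the transposes of the last $N/4$ rotations, starting from any fixed frame $Y$. The resulting density $g$ satisfies $\int(1-g)_+\le1/m$. The composed kernel at $(X,Y)$ equals

$$\int fg\ge\int\min(f,1)\min(g,1)\ge1-\frac2m. \qquad\blacksquare$$

### D.3 The Simulation

By fixing the randomness, we may assume that the protocol is deterministic. Split the clients into a left group $1,\dots,N/2$ and a right group $N/2+1,\dots,N$. The simulator works inside one group while the other stays dense.

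**State.** For each client $s$, the simulator keeps the set $\mathcal A_s$ of inputs consistent with the transcript so far. It also keeps *threads*. A thread is a sequence of unit vectors running across a group, recording constraints $v_s=U_sv_{s-1}$. Distinct threads are orthogonal at every position.

A thread is *closed* once it has been extended across both groups, and *open* before that. Closed threads will satisfy $v_N=Wv_0$.

Let $H_s$ be the uniform law on rotations obeying the constraints of client $s$. Put

$$a_s=H_s(\mathcal A_s),\qquad \pi_s=H_s(\,\cdot\mid\mathcal A_s).$$

On the orthogonal complements of a group's threads, suitable bases identify each $H_s$ with the uniform law on $SO(n)$. Density, frames and entropy refer to these complements. In particular, $D(\pi_s)=\ln(1/a_s)$. We use the kernel

$$k_s(X,Y)=H_s(\mathcal A_s\mid UX=Y)/a_s .$$

The conditional law here is the uniform law on a coset, so it is defined for every $X$ and $Y$.

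**Moves.** Initially there are no threads and all clients are dense. At any time, one group is *active*. The other, *passive*, group is dense and has no open threads.

1. **Probe.** Suppose an active client $s$ is not dense. Choose a unit vector witnessing this. Sample the active group's matrices independently from their laws $\pi$, and record only the thread through that vector.

2. **Close.** Suppose the active group is dense and has $j\ge1$ open threads. Apply $W$ or $W^\top$ to their outer endpoints, using $j$ queries. This prescribes $j$-frames $X,Y$ at the two ends of the passive group. Sample the intermediate frames with density
$$\frac{\prod_{s\text{ passive}}k_s(X_{s-1},X_s)}{k(X,Y)},$$
where $k$ is the composed kernel. Record these frames and exchange the roles of the groups.

3. **Speak.** Suppose all clients are dense and no thread is open. If the protocol has ended, output its transcript. Otherwise sample the next bit from the speaker's law $\pi_s$, update $\mathcal A_s$, and make the speaker's group active.

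By lower semicontinuity, the witnesses in a probe form an open set. One can therefore be chosen measurably from a countable dense set. All $a_s$ remain positive almost surely.

The simulator aborts as soon as

$$\Psi:=\sum_s\ln\frac1{a_s}+\frac m{32}\cdot(\text{number of probes})\ \ge\ \frac{mK}{32}.$$

It therefore makes fewer than $K$ queries and boundedly many moves. Lemma 5 applies at every closing move and gives $k(X,Y)\ge1-2/m$.

**Bounding the Abort Probability.** Fix $W$, and use primes for values after a move.

Speaking increases $\Psi$ in expectation by the entropy of one bit, which is at most $\ln2$.

In a probe, $\mathbb E\ln(a_s'/a_s)$ is the expected relative entropy of the vector revealed by client $s$. It is nonnegative for every client and exceeds $m/32$ for the chosen one. So $\Psi$ does not increase in expectation.

In a closing move, the sampled frames have density $k(X,Y)^{-1}\prod_s(a_s'/a_s)$. Nonnegativity of relative entropy gives

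$$\mathbb E\sum_s\ln\frac{a_s'}{a_s}\ge\ln k(X,Y)\ge-\frac3m .$$

The final value of $\Psi$ thus has expectation at most $b\ln2+3K/m\le b+1$. Markov's inequality gives

$$\Pr(\text{abort})\le\frac{32(b+1)}{mK}. \tag{7}$$

**Comparing with the True Inputs.** For a state $\omega$, define a law $H_\omega^W$ on inputs as follows. Sample every matrix except the last one of the passive group independently from its law $H_s$. Determine that last matrix from $U_N\cdots U_1=W$. When no thread is open, invariance of Haar measure shows that it does not matter which matrix is determined last. Define the measure

$$\nu_\omega^W=\prod_s\frac{\mathbf 1_{\mathcal A_s}(U_s)}{a_s}\cdot H_\omega^W .$$

Initially, this is the true law of the inputs given $W$. We claim that, as measures,

$$\nu_\omega^W\ge\mathbb E\,\nu_{\omega'}^W\quad\text{when speaking or probing},\qquad \nu_\omega^W\ge\Big(1-\frac2m\Big)\mathbb E\,\nu_{\omega'}^W\quad\text{when closing}. \tag{8}$$

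When speaking, a branch has probability $a_s'/a_s$, which cancels the change of normalization.

When probing, the active matrices are independent with laws $H_s$ under $H_\omega^W$. Conditioning on the new thread gives $H_{\omega'}^W$. The simulator samples this thread with density $\prod_sa_s'/a_s$ relative to its law under $H_\omega^W$. The normalizations again cancel.

When closing, the intermediate images of $X$ are independent uniform frames under $H_\omega^W$. Conditioning on them gives $H_{\omega'}^W$. The simulator's density has the additional divisor $k(X,Y)$, so $\nu_\omega^W\ge k(X,Y)\,\mathbb E\nu_{\omega'}^W$.

In each case, discarding branches with some $a_s'=0$ can only remove mass. This proves (8).

Let $\mathcal T$ be a set of transcripts, and let $\omega$ now be the final state. The measure $\nu_\omega^W$ is supported on inputs that produce the simulated transcript. There are at most $K-1$ closing moves, so

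$$\Pr(\text{transcript}\in\mathcal T\mid W)\ge\Big(1-\frac2m\Big)^{K-1}\mathbb E\big[\mathbf 1\{\text{output}\in\mathcal T\}\,|\nu_\omega^W|\ \big|\ W\big], \tag{9}$$

where $|\nu|$ denotes total mass. An abort does not count as an output in $\mathcal T$.

**Averaging over $W$.** The simulator sees $W$ only through queries. Given its entire view, $W$ is therefore uniform subject to $WE=E'$ and to the endpoints of the closed threads.

On the complements of the threads, the remaining constraint has the form $WX=Y$, for $j$-frames with $j\le K$. If $j=0$, the average of $H_\omega^W$ is $\bigotimes_sH_s$, and the average of $|\nu_\omega^W|$ is $1$.

If $j\ge1$, the average of $H_\omega^W$ has the following description. Draw independent uniform intermediate frames between $X$ and $Y$. Then draw each matrix independently from $H_s$, subject to its two adjacent frames. The average of $|\nu_\omega^W|$ is thus the composition of all $N$ kernels at $(X,Y)$. The left group's kernel integrates to one, and the right group's is at least $1-2/m$ by Lemma 5. So this average is at least $1-2/m$.

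Averaging (9) now gives, for every $\mathcal T$,

$$\Pr(\text{transcript}\in\mathcal T)\ge\Big(1-\frac2m\Big)^K\Pr(\text{output}\in\mathcal T).$$

The total variation distance is therefore at most $2K/m+\Pr(\text{abort})$. Together with (7), this proves Theorem 3. ∎
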